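# Computing a Rectilinear Steiner Minimal Tree in $O(\sqrt n)$ Bits of Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that computes a rectilinear Steiner minimal tree on any $n$ points in the plane with $O(\sqrt n)$ bits of working memory. The input is read-only, the output is write-only, and the coordinates are integers with polynomially many bits. The running time is consequently $2^{O(\sqrt n)}$. The algorithm of Thomborson, Deneen and Shute takes $O(n^2)$ space and $2^{O(\sqrt n\log n)}$ time, and it assumes random points. Later algorithms drop that assumption, but we know of no earlier sublinear bound on space. For the same inputs, our recursion yields circuits of depth $O(\sqrt n)$ for the length of the tree. In each fixed dimension $d\ge3$, we obtain a space bound of $O(n^{1-1/d}\log n)$ bits.

## 1 Introduction

Steiner's problem asks for a shortest network joining $n$ given points, called *terminals*, when extra branch points may be placed anywhere. If the network must consist of axis-parallel segments, as the wires on a chip usually do, a shortest one is a *rectilinear Steiner minimal tree* (RSMT). Hanan [15] confined the search for an RSMT to a grid of $n^2$ points. The problem is NP-complete nonetheless [11].

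Exact algorithms are limited by memory as well as by time. The dynamic program of Dreyfus and Wagner [9] needs $2^{O(n)}$ of both. Thomborson, Deneen and Shute [23] (see also [7]) reduced these requirements to $2^{O(\sqrt n\log n)}$ time and $O(n^2)$ space. Their tree is minimal with high probability when the terminals are uniformly random in a square.

The same time bound was later obtained for all inputs, by Smith and Wormald [21] using geometric separators, and by Fomin, Lokshtanov, Kolay, Panolan and Saurabh [10] using dynamic programming on a planar graph. This is the best published bound that we know. The recent subexponential algorithm for Steiner trees in graphs [14] has an exponent nearly linear in the number of vertices, so it does not compete here. For the Euclidean travelling salesman problem, de Berg, Bodlaender, Kisfaludi-Bak and Kolay [3] removed the logarithm from the exponent. Their method stores large tables, and it relies on both ends of every edge being input points.

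We show that the memory can be made far smaller than the input.

**Theorem 1.** *An RSMT of any $n$ points in the plane with integer coordinates in $[0,2^B)$, $B\ge2$, can be computed deterministically with $O(\sqrt n+\log n\log B)$ bits of working memory, given read-only input and write-only output. For $B\le n^{O(1)}$, the space is $O(\sqrt n)$ bits and the time is $2^{O(\sqrt n)}$.*

The time bound follows from the space bound by counting configurations. For the same reason, an algorithm with $o(\sqrt n)$ bits would run in $2^{o(\sqrt n)}$ time. We do not achieve that.

As in [23], we cut the problem in two and try every way in which the tree can meet the cut. Each subproblem must now be written down with a constant number of bits per unit of boundary. This budget has to cover the positions of the wires on the boundary, the connections required among them, and the set of terminals inside. We name each wire relative to a nearby one, we write the connections as an unlabelled planar graph, and we recover the terminals from a parity rule on a minimum spanning tree. A long wire may be expensive to name, but there are few such wires, and a cut may run along one instead of crossing many.

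Several ingredients are borrowed. The subproblems descend from the star graphs of [23]. Overlaying the optimum with a known tree is the idea of [10], following Klein and Marx [18]. Packing arguments for RSMTs appear in [21]. Shifted quadtrees come from [2,6], relative names from [4], and the parenthesis code for planar graphs from [17]. Separators measured by a sum of squared weights are due to Gazit and Miller [12] and Djidjev [8]. Our proof of such a bound adapts the argument of Alon, Seymour and Thomas [1], and we treat holes much as in [19].

## 2 Formal Description of the Problem

The terminals form a set $P=\{p_1,\dots,p_n\}$, with $p_i=(x_i,y_i)$. The *grid graph* is formed by the horizontal and vertical lines through them, within their bounding box. The output is a list of segments. We assume that $n$ exceeds a suitable constant, and we take logarithms to base 2.

We use three standard facts about space. Sums, products and comparisons of integers can be computed in logarithmic space. Connectivity in a graph on $N$ vertices can be tested with $O(\log^2N)$ bits [20]. Finally, a computation can read the output of another without storing it, by recomputing each bit when it is needed.

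**General position.** We may assume that

- (G1) no two terminals share a coordinate, and
- (G2) a line through two terminals contains no other vertex of the grid graph.

To arrange this, let $\kappa=8n^5$ and replace $p_i$ by $(\kappa x_i+i,\ \kappa y_i+i+ni^2)$. Property (G1) is clear. For (G2), take the new terminals $p_i\ne p_j$ and the grid vertex whose coordinates come from $p_a$ and $p_b$. Modulo $\kappa$, the determinant that tests their collinearity equals
$$(j-i)\bigl[(b-i)(1+n(b+i))-(a-i)(1+n(i+j))\bigr],$$
which is less than $\kappa$ in absolute value. The bracket is congruent to $b-a$ modulo $n$, and it equals $n(a-i)(a-j)$ when $a=b$. So it vanishes only if $a=b\in\{i,j\}$.

Let $\mathrm{OPT}$ and $\mathrm{OPT}'$ be the old and new optimal lengths. Then $\mathrm{OPT}'\le\kappa\,\mathrm{OPT}+3n^4$. Take an RSMT in the new grid graph and restore the old coordinates. It has fewer than $2n^2$ grid edges, and each has new length at least $\kappa$ times its restored length, minus $2n^3$. The restored network therefore has integer length at most $(\mathrm{OPT}'+4n^5)/\kappa<\mathrm{OPT}+1$, and is optimal. From now on $P$ is the perturbed set, and $B$ is increased by $O(\log n)$ accordingly.

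The following normal form goes back to Hanan [15] and Hwang [16].

**Lemma 1.** *There is an RSMT $T$ in the grid graph such that every maximal horizontal or vertical segment of $T$ contains a terminal, and only terminals can have degree four.*

*Proof.* Consider abstract trees whose leaves are the terminals and whose $n-2$ internal vertices have degree three and are placed anywhere. Measure edges in the $L_1$ metric, allowing length zero. Among the shortest such trees, choose one that minimizes the sum of all coordinates of the internal vertices. Draw each edge as a shortest path with at most one bend. The drawing $T$ is an RSMT. In particular, it has no overlaps or cycles.

Take a maximal connected set of vertices with a common $y$-coordinate. If it contained no terminal, a small vertical displacement would change the length linearly, and hence not at all. Moving it down would then contradict our choice. So every vertex is joined to a terminal by horizontal edges, and similarly by vertical ones. This proves the first claim and places $T$ in the grid graph.

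Suppose a non-terminal point $z$ has degree four. It is occupied by two adjacent internal vertices, and we may distribute the four outgoing edges between them as we please. Say the terminal on the horizontal line through $z$ is to the left of $z$. Let $e$ be the edge leaving to the right. Let $U$ be the set of vertices reached from $z$ by horizontal edges, starting with $e$; it is empty if $e$ bends. It contains no terminal.

Give $e$ and the downward edge to one vertex $v$, and move $U\cup\{v\}$ down by a small $\delta$. The downward edge shrinks by as much as the edge from $v$ to its twin grows. The remaining edges change the length by $\beta\delta$, for some integer $\beta$. Using the upward edge and moving up instead changes the length by $-\beta\delta$. Hence $\beta=0$, and the downward move again contradicts our choice. □

Fix this tree $T$. A *cross* at $p$ is the union of a horizontal and a vertical segment through $p$, possibly degenerate, with ends at grid vertices. It has four *arms*, and is specified by four terminals that supply the coordinates of its ends. Let $C_p$ be the largest cross at $p$ contained in $T$. By Lemma 1, $T=\bigcup_pC_p$.

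Two of these crosses can meet only at a non-terminal point, which we call a *junction*. Every nondegenerate arm ends at a junction. At least one of the two arms at a junction ends there. Choose one that does, call its terminal the *guest*, and call the other terminal the *host*. A terminal is a guest at most four times.

The *core* $K_p$ is the smallest cross at $p$ containing all junctions hosted by $p$. The cores are pairwise disjoint. The rest of $T$ consists of one *link* for each junction, running from the guest's core to the host's core. Viewed as edges on $P$, the links form a spanning tree. Writing $|\cdot|$ for length, we have
$$|T|=\sum_{p}|K_p|+\sum_{\text{links }e}|e|. \tag{1}$$

## 3 Description of the New Algorithm

**Subproblems.** A *subproblem* $\Pi$ consists of disjoint sets $A$ and $S$ of terminals, a cross at each terminal of $S$, and a partition $\pi$ of $S$. A *solution* chooses a cross at each terminal of $A$, together with a graph on $A\cup S$. Each block of $\pi$ must lie in one component of the graph, and each component must meet $S$. The *cost* is the total length of the crosses on $A$ plus, for each edge of the graph, the $L_1$ distance between the crosses at its ends.

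Two subproblems $\Pi_1,\Pi_2$ form a *split* of $\Pi$ if the following hold.

1. $A_1$ and $A_2$ are disjoint subsets of $A$, and $S_1\cup S_2=S\cup X$, where $X=A\setminus(A_1\cup A_2)$.
2. The three subproblems agree wherever they prescribe a cross at the same terminal.
3. In the equivalence relation on $S\cup X$ generated by $\pi_1$ and $\pi_2$, each block of $\pi$ lies in one class, and each class meets $S$.

Solutions of $\Pi_1$ and $\Pi_2$ then combine into a solution of $\Pi$. Its cost is at most the sum of their costs plus $\operatorname{len}(X)$, the total length of the crosses on $X$.

**Relative names.** Let $m$ be the least prime with $m\ge Bn$. A *shift* is a number $s=i2^B/m$ with $1\le i<m$. Given a shift, divide the square $[-s,2^{B+1}-s]^2$ into quadrants repeatedly, down to side 1. No side of a square in this quadtree lies at an integer coordinate. Order the terminals by a depth-first traversal of the quadtree.

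For $1\le j\le\lfloor\log n\rfloor+1$, cut this order into consecutive *runs* of $2^j$ terminals, leaving a shorter remainder. Let $\mathcal Q_j$ consist of the root square and, for each run, the smallest quadtree square containing it. Two points lie in the same *$j$-region* if they have the same smallest enclosing square in $\mathcal Q_j$.

A $j$-region contains at most $6\cdot2^j$ terminals. To see this, let $Q$ be its square. Each of its terminals belongs to the remainder, to a run whose square is $Q$, or to a run whose square strictly contains $Q$. A run of the first kind passes from one child of $Q$ to another, so there are at most three. A run of the second kind enters or leaves $Q$, so there are at most two.

If terminals $p$ and $q$ share a $j$-region, we can therefore *name $q$ from $p$* with $O(j)$ bits. We give $j$ and the rank of $q$ among the terminals of that region.

**Codes.** Let $M$ be the Euclidean minimum spanning tree of $P$, with ties broken by index. It is a plane tree of maximum degree at most six. A *toggle* at a terminal $p$ denotes one of the following sets of edges of $M$:

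- the $i$th edge incident with $p$; or
- the first $i$ edges that cross the open ray from $p$ in a given axis direction.

A toggle is written with $O(\log(2+i))$ bits.

A *code* is a string with the following four parts, all written in self-delimiting form.

1. A graph $J$ on an ordered vertex set, with red and blue edges. The red edges form a forest, with each tree rooted at its first vertex. The edges of each colour are divided into four families, with no two edges of a family interleaving in the vertex order. A family is written by listing, for each vertex, a right parenthesis for each edge to an earlier vertex, a left parenthesis for each edge to a later vertex, and a separator.
2. For each vertex of $J$, a terminal called its *address*. The address of a root is written in full. Every other address is named from the address of the parent.
3. Marks on some vertices, whose addresses must be distinct. For each marked vertex with address $p$, a cross at $p$, given by four names from $p$, and a list of toggles at $p$.
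4. One further bit $\varepsilon$.

A code describes a subproblem as follows. The set $S$ consists of the marked addresses, and $\pi$ groups them by the blue components of $J$. For a terminal $q$, count the pairs consisting of a listed toggle and an edge of that toggle lying on the path in $M$ from $p_1$ to $q$. A terminal $q\notin S$ belongs to $A$ if this count plus $\varepsilon$ is odd. Strings that do not follow these rules are ignored.

The subproblem is never written out. Given a code of length at most $n^{O(1)}$, we can answer any query about $A$, $S$, $\pi$ or the crosses with $O(\log^2n+\log B)$ further bits. Indeed, regions and ray crossings are found by arithmetic and counting, and edges of $J$ by matching parentheses. A pair is an edge of $M$ exactly when no path of lighter pairs joins its ends. Paths in $M$ and in the red forest are followed by connectivity tests. These procedures are nested only to constant depth. The same space suffices to test whether three codes describe a split.

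**The recursion.** Let $c$ be a sufficiently large absolute constant, and put
$$L_t=c\,\bigl(0.98^{\,t}\sqrt n+\log^3n\bigr).$$
For a fixed shift, define $f_t(\Pi)$ as follows. If $|A\cup S|\le c\log^2n$, it is the least cost of a solution. Otherwise it is $\infty$ when $t\ge c\log n$, and in the remaining case
$$f_t(\Pi)=\min\bigl\{\operatorname{len}(X)+f_{t+1}(\Pi_1)+f_{t+1}(\Pi_2)\bigr\}. \tag{2}$$
The minimum is over all splits described by two codes of length at most $L_{t+1}$. An empty minimum is $\infty$.

The algorithm tries every shift, and every code of length at most $L_0$ that has $S=\{p_1\}$ and $A=P\setminus\{p_1\}$. It minimizes $f_0(\Pi)$ plus the length of the cross at $p_1$. Call this minimum the *value*. It then walks down through the minimizing splits and prints each cross as it is chosen. In the base cases it also prints, for each edge of the solution, a shortest grid path between the two crosses.

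**Lemma 2.** *The algorithm uses $O(\sqrt n+\log n\log B)$ bits. If the value is finite, the output is a connected network containing $P$, and its segments have total length equal to the value.*

*Proof.* The second claim follows by induction from the definition of a split.

Every finite $f_t(\Pi)$ is a sum of $n^{O(1)}$ coordinate differences, so it has $O(B+\log n)$ bits. We do not store such numbers. A recursive call is asked either whether $f_t(\Pi)$ is finite or for one of its bits. It keeps the pair of codes under examination, the best pair so far, and a constant number of counters. To compare two totals in (2), it scans their bits from the low end, keeping the carries and making a fresh recursive call for each bit it needs. A call at depth $t$ thus occupies $O(L_t+\log(nB))$ bits.

A base case is solved by exhaustive search. One candidate solution takes $O(\log^4n)$ bits. This search, the decoding, and the computation of bits of $\operatorname{len}(X)$ share one scratch area, which is not in use during a recursive call. Printing needs only one minimizing pair per level. The total space is
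$$\sum_{t\le c\log n+1}O\bigl(L_t+\log(nB)\bigr)+O(\log^4n+\log B)=O(\sqrt n+\log n\log B).\qquad\square$$

In the next section we show that the value is $|T|$.

## 4 How Many Bits per Subproblem?

By an *edge* of $T$ we mean a segment between consecutive terminals or junctions. There are $O(n)$ of them.

**Lemma 3.** *A disc of radius $\ell$ meets $O(1)$ edges of $T$ or $M$ of length at least $\ell$. The trees $T$ and $M$ cross $O(n)$ times.*

*Proof.* On each such edge of $T$, choose a subsegment of length $\ell$ that meets the disc. Let $u,u'$ be the midpoints of two of these subsegments. The path in $T$ from $u$ to $u'$ begins with half of the first subsegment. We could delete that half and join $u$ to $u'$ directly. So the midpoints are at least $\ell/2$ apart in the $L_1$ metric, and there are $O(1)$ of them.

For $M$, erect on each edge the rhombus that has the edge as a diagonal and angles of $60^\circ$ at its ends. These rhombi have disjoint interiors [13]. Shrink a rhombus to diameter $\ell$ about a point where its edge meets the disc. The result lies in the original rhombus and in the doubled disc, and has area $\Omega(\ell^2)$. This proves the first claim.

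For the second, charge each crossing to the shorter of its two edges. Each edge is charged $O(1)$ times. □

**The overlay.** Let $\lambda_p$ be the number of points other than $p$ at which $M$ meets $C_p$. Then $\sum_p\lambda_p=O(n)$. Extend each core along its arms just far enough to contain these points. By (G2), $M$ misses the junctions. The extended cores are therefore still disjoint, and each link keeps a final stretch that avoids $M$.

Contract each extended core to a point. This turns $T\cup M$ into a connected plane multigraph $G_0$ on $P$, with the same faces and with $O(n)$ edges. Its edges are the links and the *strands* into which the extended cores cut the edges of $M$.

There are no loops. An edge of $M$ incident with $p$ meets $C_p$ only at $p$. If another edge $ab$ met $C_p$ twice, the angle $apb$ would be at least $90^\circ$. Then $ab$ would be the longest side of the triangle $apb$, and could not belong to $M$.

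Place a new vertex in each face of $G_0$ and join it to every corner of that face. The result $G$ is a *triangulation*, by which we mean a connected loopless multigraph on the sphere whose faces are all triangles.

**Lemma 4.** *For some shift, each vertex $v$ of $G$ can be given a weight $w(v)$ and an address in $P$, with each terminal its own address, so that:*

1. *$1\le w(v)\le\Lambda$, where $\Lambda=O(\log n)$, and $\sum_vw(v)^2=O(n)$;*
2. *for each edge $uv$, either address can be named from the other with $O(w(u)+w(v))$ bits;*
3. *for each terminal $p$, the core $K_p$ can be given by names from $p$ with $O(w(p))$ bits, and $\log(2+\lambda_p)\le w(p)$.*

*Proof.* Let $N_j$ be the number of points at which $T\cup M$ meets the boundaries of the squares in $\mathcal Q_j$. The root contributes none. Choose the shift uniformly at random. We claim that $\mathbb E N_j=O(n2^{-j/2})$.

Call an edge *long* for a square of side $\rho$ if its length is at least $\rho2^{-j/2}$. Cover the boundary of the square by $O(2^{j/2})$ discs of radius $\rho2^{-j/2}$. By Lemma 3, it meets $O(2^{j/2})$ long edges, each at most twice. There are at most $n2^{-j}$ squares besides the root, so long edges contribute $O(n2^{-j/2})$ for every shift.

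Now fix an edge of length $\ell$, and an integer $0\le k\le B$ with $2^k>\ell2^{j/2}$. Since $m$ is an odd prime, $s\bmod2^k$ is uniform on the $m-1$ nonzero multiples of $2^k/m$ below $2^k$. The edge therefore meets the boundaries of the quadtree squares of side $2^k$ with probability $O(\ell2^{-k}+1/m)$, and then in $O(1)$ points. Summing over $k$ gives $O(2^{-j/2}+B/m)=O(2^{-j/2})$. Summing over the edges proves the claim.

We can thus fix a shift for which $\sum_j(j+1)^2N_j=O(n)$.

The *level* of a connected set $Z\subseteq T\cup M$ is the least $j\ge1$ such that $Z$ meets no boundary of a square in any $\mathcal Q_{j'}$ with $j'\ge j$. Levels are at most $\log n+1$. A set of level $j$ lies in one $j$-region, and the level of a connected union is the largest level of its parts. If the level of $Z$ is $j+1>1$, then $Z$ contains one of the points counted by $N_j$. Hence, for any family of $O(n)$ connected sets that covers each point $O(1)$ times, the squares of the levels sum to $O(n)$.

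Let $Z_p$ be the union of $C_p$, the crosses $C_q$ of the guests $q$ of $p$, and the closed strands incident with $p$. This set is connected. Each cross lies in at most five of these unions by definition, and each strand in two, so the $Z_p$ cover each point $O(1)$ times. So do the boundaries $\partial\varphi$ of the faces $\varphi$ of $T\cup M$, which are also connected. Put
$$w(p)=\operatorname{level}(Z_p)+\lceil\log(2+\lambda_p)\rceil,\qquad w(\varphi)=\operatorname{level}(\partial\varphi).$$
Since $\log^2(2+\lambda)=O(1+\lambda)$, part 1 follows. The ends of $K_p$ are supplied by $p$ and its guests, which all lie in $Z_p$. This gives part 3.

For part 2, if $pq$ is an edge of $G_0$, then $Z_p\cup Z_q$ is connected. As the address of a face $\varphi$, choose a terminal $q$ of least weight among those incident with $\varphi$ in $G_0$. For any other incident terminal $p$, the set $C_q\cup\partial\varphi\cup C_p$ is connected and has level at most $\max(w(p),w(\varphi))$. □

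Give an edge $uv$ the weight $(w(u)+w(v))/2$, and give a path or cycle the total weight of its edges. The weight of a simple cycle is then the sum of its vertex weights. Cycles with two edges are allowed.

**Lemma 5.** *Let a triangulation have positive vertex weights whose squares sum to $W$. Let its faces carry nonnegative masses with total $\mu>0$, none exceeding $\mu/3$. Then some simple cycle of weight at most $12\sqrt W$ has mass at most $2\mu/3$ on each side.*

*Proof.* Every vertex and edge has weight at most $\sqrt W$. Consider the discs of mass at least $\mu/3$ that are bounded by simple cycles of weight at most $12\sqrt W$. The complement of a face is one. Let $D$ be minimal among them, and suppose its mass exceeds $2\mu/3$. Let $L$ be the weight of its boundary.

A *chord* is a simple path through the interior of $D$ between two distinct boundary vertices. It divides $D$ into two discs, one of which has mass greater than $\mu/3$. By minimality, the two new cycles cannot both have weight at most $12\sqrt W$. This has two consequences.

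First, $L>11\sqrt W$. Take the triangle of $D$ on a boundary edge; it is not all of $D$. If its third vertex is interior, its other two sides form a chord. Otherwise one of those sides is a chord. In either case both new cycles have weight at most $L+\sqrt W$.

Second, every chord is heavier than the lighter boundary arc between its ends. So no path in $D$ between two boundary vertices is lighter than that arc.

Divide the boundary at four vertices into consecutive arcs $a_1,a_2,a_3,a_4$, each of weight at least $L/4-\sqrt W>\sqrt W$. Every path in $D$ between opposite arcs then has weight greater than $\sqrt W$. Let $d(v)$ be the weighted distance in $D$ from $a_1$ to $v$, and let
$$I_v=[\,d(v)-w(v)/2,\ d(v)+w(v)/2\,].$$
Adjacent vertices have intersecting intervals. Thus for $0\le\rho\le\sqrt W$, the set $V_\rho=\{v:\rho\in I_v\}$ meets every path from $a_1$ to $a_3$. In a triangulated disc, such a set contains a path from $a_2$ to $a_4$; this is the fact that Hex cannot end in a draw. So the vertex weights in $V_\rho$ sum to more than $\sqrt W$. Integrating over $\rho$ gives $\sum_vw(v)\,|I_v|>W$, a contradiction. □

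**Pieces.** We now cut $G$ recursively. The *piece* of depth 0 is $G$ itself. To cut a piece along a simple cycle, take each of the two closed discs in turn, and join every vertex of the cycle to a new *dummy* vertex of weight 1 outside the disc. This gives two triangulations, the children.

A piece of depth $t$ has at most $t$ dummies, and deleting them leaves a subgraph of $G$. We associate four objects with it:

- $F$, its set of triangles without a dummy, which are triangles of $G$;
- $Y$, its set of edges that have no dummy end but lie on a triangle with a dummy;
- $b$, the total weight of the edges of $Y$;
- $W$, the sum of its squared vertex weights.

The sets $F$ of the two children partition that of the parent.

The graph formed by $Y$ has at most $t^2$ components. Indeed, two dummies are joined by at most one edge. The closed walk around a dummy therefore passes through other dummies at most $t-1$ times, and its edges in $Y$ form at most $t$ walks.

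**Lemma 6.** *The cuts can be chosen so that the recursion has depth $O(\log n)$, every piece of depth $t$ has $b=O(0.98^{\,t}\sqrt n)$, and every final piece has $O(\log^2n)$ vertices.*

*Proof.* Let $\sigma=b+100\sqrt W$. Initially $\sigma=O(\sqrt n)$. Stop when $\sigma<80000\Lambda$; the piece then has at most $W=O(\log^2n)$ vertices. Otherwise apply Lemma 5 with the following masses.

If $b\ge100\sqrt W$, put the weight of each edge of $Y$ on one of its triangles. If $b<100\sqrt W$, put $w(v)^2$ on one triangle at each vertex $v$. A triangle receives at most $3\Lambda$ in the first case and $3\Lambda^2$ in the second, which is less than a third of the total.

An edge or a vertex strictly inside one of the discs keeps all its triangles. The cycle contributes at most $12\sqrt W$ to a child's $b$. Together with the new dummy, it contributes at most $13\Lambda\sqrt W$ to the child's $W$. In the first case, a child therefore has
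$$b'\le\tfrac23b+12\sqrt W,\qquad \sqrt{W'}\le\sqrt W+8\Lambda .$$
As $b\ge\sigma/2$, this gives $\sigma'\le0.9\sigma+800\Lambda$. In the second case,
$$b'\le b+12\sqrt W,\qquad \sqrt{W'}\le0.82\sqrt W+8\Lambda .$$
As $\sqrt W>\sigma/200$, this gives $\sigma'\le0.97\sigma+800\Lambda$. In both cases $\sigma'\le0.98\sigma$. □

Each piece defines a subproblem. Assign every edge of $G_0$, once and for all, to one of its two triangles in $G$. The piece *owns* the edges assigned to triangles of $F$. Call a terminal *interior* if all its triangles in $G$ belong to $F$.

Let $A$ be the set of interior terminals other than $p_1$. Let $S$ consist of the remaining terminals that lie on triangles of $F$, with their cores as the prescribed crosses. Let $\pi$ group the terminals of $S$ that are connected by owned links.

The piece owns every link at an interior terminal. Following the tree of links towards $p_1$, we see that every terminal of $A$ is connected to $S$ by owned links. So the cores on $A$ and the owned links form a solution.

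**Lemma 7.** *With the shift of Lemma 4, the subproblem of a piece of depth $t$ has a code of length $O(b+(t^2+1)\log n)$.*

*Proof.* Let $\partial F$ be the set of edges of $G$ with exactly one triangle in $F$. Then $\partial F\subseteq Y$. Apart possibly from $p_1$, the terminals of $S$ are exactly those on $\partial F$. No terminal of $A$ lies on $Y$, because its triangles in $F$ already surround it in the piece. If $d_p$ is the number of edges of $\partial F$ at $p$, then
$$\sum_pd_p\,w(p)\le2b. \tag{3}$$

*The graph $J$.* Take the subgraph of $G$ formed by $Y$, the terminals in $A\cup S$, and the owned links. Contract links so that each terminal of $A$ is merged into a terminal of $S$, without merging two terminals of $S$. Colour the remaining links blue. Keep a spanning forest of $Y$ and colour it red; an edge may receive both colours. Mark the vertices of $S$.

The result $J$ is planar, has $O(b+1)$ vertices and edges, and has blue components that induce $\pi$. By Yannakakis's theorem [24], the vertices of a planar graph can be ordered, and its edges divided into four families, so that no two edges of a family interleave. Thus $J$ takes $O(b+1)$ bits.

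*Addresses and crosses.* There are at most $t^2+1$ red roots, and each takes $O(\log n)$ bits. By Lemma 4, the other addresses take $O(b)$ bits in all. By Lemma 4 and (3), the crosses on $S$ take $O(b+\log n)$ bits.

*The set $A$.* Set $\chi(p)=1$ for interior terminals and $\chi(e)=1$ for owned edges, and set $\chi=0$ otherwise. Let an edge $qq'$ of $M$ consist of the strands $e_0,\dots,e_k$. Modulo 2,
$$\chi(q)+\chi(q')=\bigl[\chi(q)+\chi(e_0)\bigr]+\sum_{i=1}^k\bigl[\chi(e_{i-1})+\chi(e_i)\bigr]+\bigl[\chi(e_k)+\chi(q')\bigr]. \tag{4}$$
The first bracket belongs to $q$, and the last to $q'$. Each middle bracket belongs to the terminal whose arm is crossed at that point. A bracket vanishes unless its terminal lies on $\partial F$.

Let $p$ lie on $\partial F$. Its nonzero first and last brackets are accounted for by at most six toggles of the first kind. For the middle brackets, note that membership in $F$ changes $d_p$ times in the cyclic order of the triangles around $p$. The triangles assigned to the edges of $G_0$ at $p$ form a subsequence of this order. So $\chi$ changes at most $d_p$ times around $p$.

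The cyclic order at $p$ runs out along one side of each arm and back along the other. Consequently the sequence of middle brackets along an arm changes value at most $d_p$ times. Modulo 2, such a sequence is a sum of at most $d_p+1$ indicators of initial segments. Each of these is a toggle of the second kind, with $i\le\lambda_p$. The toggles at $p$ therefore take $O(d_pw(p))$ bits, and by (3) all toggles take $O(b)$ bits.

By (4), the number of listed toggles containing an edge $qq'$ of $M$ has the parity of $\chi(q)+\chi(q')$. With $\varepsilon=\chi(p_1)$, the decoding rule recovers $\chi$ on all terminals, and hence recovers $A$. □

*Proof of Theorem 1.* Use the shift of Lemma 4 and the pieces of Lemma 6. For a large enough $c$, the subproblem of each piece of depth $t$ has a code of length at most $L_t$. Moreover, each final piece is a base case and has depth less than $c\log n$.

The subproblems of two children form a split of the subproblem of their parent. Conditions 1 and 2 hold because the children partition $F$ and all prescribed crosses are cores. For condition 3, a path of owned links can pass from the links of one child to those of the other only at a terminal of $S_1\cap S_2$. So $\pi_1$ and $\pi_2$ generate exactly the connectivity that the parent's links induce on $S\cup X$.

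Every link owned by the parent is owned by exactly one child. By induction from the final pieces, $f_t$ of a piece's subproblem is therefore at most the total length of its owned links and of the cores on $A$. At the root, (1) shows that the value is at most $|T|$. Lemma 2 now shows that the output is an RSMT, and gives the space bound. A halting deterministic computation with $O(\sqrt n)$ bits of memory, on an input of polynomial length, takes $2^{O(\sqrt n)}$ steps. □

**Corollary.** *For $B\le n^{O(1)}$, the length of an RSMT of $n$ points in the plane is computed by Boolean circuits of fan-in two and depth $O(\sqrt n)$.*

*Proof.* Provide gates for $f_t(\Pi)$ for every shift, depth and code. Split tests, base cases and the lengths $\operatorname{len}(X)$ use polylogarithmic space once the codes are given. Space $s$, when at least logarithmic, can be simulated in depth $O(s^2)$ [5], so these parts have polylogarithmic depth. The minimum in (2) is over $2^{O(L_{t+1})}$ sums. By comparing all pairs, it is found in depth $O(L_{t+1}+\log(nB))$. These depths sum to $O(\sqrt n)$, as does the depth of the final minimum. The length for the unperturbed input is the integer nearest to the value divided by $\kappa$. □

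## 5 Higher Dimensions

Without planarity we must write names in full. What remains is the recursion of Smith and Wormald [21], arranged so that no point set is stored. It gives sublinear space, but does not improve their $n^{O(n^{1-1/d})}$ running time.

**Theorem 2.** *For fixed $d\ge3$, an RSMT of $n$ integer points in $[0,2^B)^d$, $B\ge2$, can be computed deterministically with $O(n^{1-1/d}\log n+\log n\log B)$ bits of working memory, given read-only input and write-only output.*

*Proof.* Some RSMT $T$ is a tree on at most $2n$ distinct points of the $d$-dimensional grid graph, with each edge drawn as a shortest path [22]. The exchange in Lemma 3, applied to subpaths, shows that a ball of radius $\ell$ meets $O(1)$ edges of length at least $\ell$.

A subproblem is now a triple $(A,S,\pi)$, where $S$ may be any set of grid points. A solution is a graph on grid points that connects each block of $\pi$ and joins each terminal of $A$ to $S$. Its cost is its length. A split consists of two subproblems and a set $E_0$ of edges on $S_1\cup S_2$, whose length is added to the cost. We require that $S\subseteq S_1\cup S_2$, that $A\subseteq A_1\cup A_2\cup S_1\cup S_2$, and that condition 3 hold for the relation generated by $\pi_1$, $\pi_2$ and $E_0$. Solutions again combine.

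We write $S$, $\pi$ and $E_0$ in full. We describe $A$ as $(P\cap R)\setminus S$, where $R$ is an intersection of $O(\log n)$ grid boxes and complements of grid boxes. Each call tries all solutions with at most a fixed constant number of edges, as well as all splits of the permitted size.

For a region $R$, let $V$ be the set of vertices of $T$ in $R$, and let $N=|V|$. Let $S$ consist of those that equal $p_1$ or have a neighbour outside $R$. Let $\pi$ be induced by the components of $T[V]$. Then $T[V]$ is a solution. Cutting $R$ by a box gives a split, in which $E_0$ is the set of edges of $T[V]$ with exactly one end in the box.

Put $\gamma=3^{-d}/2$, and let $U\subseteq V$ satisfy $|U|>1/\gamma$. Take a smallest cube containing at least $\gamma|U|$ points of $U$, and let $\rho$ be its side. Enlarge it concentrically to a side chosen uniformly in $[\rho,2\rho]$. The enlarged cube is covered by $3^d$ cubes of side less than $\rho$, so it contains at most half of $U$.

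An edge shorter than $\rho N^{-1/d}$ meets its surface with probability $O(N^{-1/d})$. Covering the surface by balls of radius $\rho N^{-1/d}$ shows that $O(N^{1-1/d})$ longer edges meet it. Thus some cube has $|E_0|\le CN^{1-1/d}$, for a constant $C$, and leaves at most $(1-\gamma)|U|$ points of $U$ on each side. Replace it by the bounding box of the grid points it contains.

Let $\sigma=|S|+C'N^{1-1/d}$, where $C'=8C/\gamma$. Take $U=S$ if the first term is at least the second, and $U=V$ otherwise. Each child gains at most $|E_0|$ new points of $S$. In the first case $\sigma$ falls by at least $\gamma|S|/2$, and in the second by at least $\gamma C'N^{1-1/d}/4$. So $\sigma$ shrinks by a factor of at most $1-\gamma/8$ at each step, until $N$ is bounded by a constant.

The depth is therefore $O(\log n)$, and at depth $t$ it suffices to permit splits of $O((1-\gamma/8)^tn^{1-1/d}\log n+\log^2n)$ bits. The evaluation in Lemma 2 gives the stated bound. □

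## 6 Future Work

We have shown that $O(\sqrt n)$ bits of working memory suffice for an exact RSMT in the plane, when the coordinates have polynomial length. The algorithm has not been implemented, and its constants are much too large for practical use. Several questions remain.

- Can the planar bound be lowered to $o(\sqrt n)$ bits, or the time to $2^{o(\sqrt n)}$, even for uniformly random terminals?
- Can the factor $\log n$ in Theorem 2 be removed? In three dimensions, long wires in different directions can pass one another, so a cut may be unable to avoid them.
- Can relative names and parity codes reduce the tables of a practical dynamic program?

## References

[1] N. Alon, P. Seymour, and R. Thomas. Planar separators. *SIAM J. Discrete Math.*, 7:184–193, 1994.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45:753–782, 1998.

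[3] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. In *Proc. FOCS*, 2018. arXiv:1807.06933.

[4] D. K. Blandford, G. E. Blelloch, and I. A. Kash. Compact representations of separable graphs. In *Proc. SODA*, 2003.

[5] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 6:733–744, 1977.

[6] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20:359–373, 1998.

[7] L. L. Deneen, G. M. Shute, and C. D. Thomborson. A probably fast, provably optimal algorithm for rectilinear Steiner trees. *Random Structures and Algorithms*, 5:535–557, 1994.

[8] H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica*, 28:51–75, 2000.

[9] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1972.

[10] F. V. Fomin, D. Lokshtanov, S. Kolay, F. Panolan, and S. Saurabh. Subexponential algorithms for rectilinear Steiner tree and arborescence problems. *ACM Trans. Algorithms*, 16(2), Article 21, 2020.

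[11] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 32:826–834, 1977.

[12] H. Gazit and G. L. Miller. Planar separators and the Euclidean norm. In *Proc. SIGAL*, LNCS 450, 1990.

[13] E. N. Gilbert and H. O. Pollak. Steiner minimal trees. *SIAM J. Appl. Math.*, 16:1–29, 1968.

[14] M. Hajiaghayi and D. Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.

[15] M. Hanan. On Steiner's problem with rectilinear distance. *SIAM J. Appl. Math.*, 14:255–265, 1966.

[16] F. K. Hwang. On Steiner minimal trees with rectilinear distance. *SIAM J. Appl. Math.*, 30:104–114, 1976.

[17] G. Jacobson. Space-efficient static trees and graphs. In *Proc. FOCS*, 1989.

[18] P. N. Klein and D. Marx. A subexponential parameterized algorithm for Subset TSP on planar graphs. In *Proc. SODA*, 2014.

[19] P. N. Klein, S. Mozes, and C. Sommer. Structured recursive separator decompositions for planar graphs in linear time. In *Proc. STOC*, 2013.

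[20] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 4:177–192, 1970.

[21] W. D. Smith and N. C. Wormald. Geometric separator theorems and applications. In *Proc. FOCS*, 1998.

[22] T. L. Snyder. On the exact location of Steiner points in general dimension. *SIAM J. Comput.*, 21:163–180, 1992.

[23] C. D. Thomborson, L. L. Deneen, and G. M. Shute. Computing a rectilinear Steiner minimal tree in $n^{O(\sqrt n)}$ time. In *Parallel Algorithms and Architectures*, Akademie-Verlag, Berlin, 1987.

[24] M. Yannakakis. Embedding planar graphs in four pages. *J. Comput. System Sci.*, 38:36–67, 1989.
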